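# Double Robustness Characterizes the Two Types of Shift Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shift intervention replaces a treatment by a function of its natural value. For one treatment, the mean response has a doubly robust estimator. For several treatments, Sani, Lee and Shpitser (2020) distinguished shift interventions on the treated (SITs) from shift interventions as policies (SIPs). We ask which type inherits double robustness, and whether any other soft intervention has it.

We show that double robustness also splits in two, and that each form characterizes one type. For discrete longitudinal data with arbitrary baseline covariates, we consider all rules that turn the observed treatment mechanisms into a new regime. Estimation can survive misspecification of all treatment models if and only if the rule is a generalized SIT. It can survive misspecification of any one treatment model, together with all earlier covariate models, if and only if the rule is a generalized SIP. The same classes are exactly the rules identified under two patterns of hidden confounding. We determine their intersection, show that nontrivial shifts of several treatments cannot have both properties, and give the minimax cost of losing either.

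## 1 INTRODUCTION

Many causal questions concern a modification of current practice. The regime being evaluated then depends on the treatment mechanism, which is unknown. This puts double robustness at risk, since a wrong treatment model corrupts the regime as well as the weights.

Some interventions of this kind keep the property. Shifts of a single treatment do (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Sani et al., 2020, Theorem 6). The efficient estimator for *incremental propensity score interventions* does not (Kennedy, 2019). Wen et al. (2023) gave sufficient conditions for double robustness. Díaz et al. (2023, 2026) constructed *sequentially doubly robust* estimators for policies that read natural treatment values, most recently for the full class of Richardson and Robins (2013). We know of no converse to these results.

Sani et al. (2020) observed that there are two ways to shift several treatments. A SIT shifts the values that the treatments take when nothing is manipulated. A SIP shifts the values they take in response to the earlier shifts. Their estimation theory covers one treatment, where the two coincide.

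In this paper we recover both types from statistical requirements alone. We start from an arbitrary map between treatment mechanisms, which need not be continuous or refer to natural values at all. One form of double robustness forces the map to be a generalized SIT (Theorem 1). The other forces it to be a generalized SIP (Theorem 2). Requiring both leaves the regimes that stop consulting the clinician after first overruling her (Theorem 3). The impossibility statements apply to every estimator.

We use several existing ideas. Links between double robustness and linearity or factorized likelihoods appear in (Molina et al., 2017; Chernozhukov et al., 2022). Our lower bound adapts the argument of Robins and Ritov (1997). One step of Theorem 1 is a game-theoretic representation theorem of Zhang et al. (2024).

## 2 PRELIMINARIES

We observe a baseline covariate $C\in[0,1]$, followed by
$$V=(V_1,\dots,V_{2K})=(A_1,L_1,\dots,A_K,L_K).$$
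The $A_t$ are treatments, the $L_t$ are covariates, and $Y=L_K$ is a binary outcome. Each $V_j$ takes finitely many values, and at least two. We assume no smoothness in $C$, so it can encode any vector of baseline measurements. The causal model is the structural causal model of the complete DAG in this order.

Let $\mathcal P$ be the set of strictly positive laws of $V$. Each $p\in\mathcal P$ has *factors* $p_j(v_j\mid v_{<j})$. With $h_t=(a_1,l_1,\dots,a_{t-1},l_{t-1})$, we write the treatment factors as $g_t(a_t\mid h_t)$ and the others as $q_t(l_t\mid h_t,a_t)$. Let $\mathcal P_\eta$ contain the laws whose factors are all at least $\eta$. A *population* consists of a law for $C$ and a measurable family of conditional laws $p^c\in\mathcal P$.

Call $h_t$ a *node* and $(h_t,a_t)$ a *sequence*. Write $h^-$ for the sequence preceding the node $h$. The root $h_1$ is preceded by the empty sequence $\varnothing$. Define
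$$G(h_t,a_t)=\prod_{s\le t}g_s(a_s\mid h_s),\qquad Q(h_t)=\prod_{s<t}q_s(l_s\mid h_s,a_s).$$
The vector $G$ is the *sequence form* of $g$ (von Stengel, 1996). Randomized dynamic treatment regimes make up the polytope
$$\Gamma=\Big\{G\ge0:\ G(\varnothing)=1,\ \sum_aG(h,a)=G(h^-)\text{ for every node }h\Big\}.$$

A *rule* is any Borel map $T$ from the strictly positive part of $\Gamma$ into $\Gamma$. Within each stratum of $C$, it replaces current practice $G$ by the regime $T(G)$. The mean response is $\beta=\mathbb E[\theta(p^C)]$, where
$$\theta(p)=\sum_{h_K,a_K}T(G)(h_K,a_K)\,Q(h_K)\,q_K(1\mid h_K,a_K).\tag{1}$$
For example, a fixed regime is a constant rule, and an incremental intervention is a rational one.

### Generalized Shift Interventions

A *generalized SIP* obtains a natural value $\tilde a_t\sim g_t(\cdot\mid h_t)$ at the patient's actual history. It then delivers $a_t$ from a fixed kernel $\kappa_t$, which may use all natural values so far:
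$$T(G)(h_K,a_K)=\sum_{\tilde a}\prod_{t=1}^K g_t(\tilde a_t\mid h_t)\,\kappa_t(a_t\mid\tilde a_{\le t},h_t).\tag{2}$$
These are the randomized versions of the policies in (Richardson and Robins, 2013; Díaz et al., 2026). The SIP with shift functions $f=(f_1,\dots,f_K)$ is the case $a_t=f_t(\tilde a_t)$.

A *generalized SIT* obtains its natural values from a *shadow patient* who is never shifted. The shadow's chart is a sequence $\sigma$, initially empty. Before each real treatment, the procedure may consult the treatment mechanism zero or more times. A consultation has three steps:

1. The procedure chooses the shadow's next covariate, that is, a node $k$ with $k^-=\sigma$.
2. It receives a natural value $\tilde a\sim g(\cdot\mid k)$.
3. The chart becomes $(k,\tilde a)$.

All choices, including the real treatments, may be random and may depend on everything seen so far. They may not otherwise depend on $g$. Then $T(G)(h_t,a_t)$ is the probability of delivering $a_1,\dots,a_t$ when the real covariates supplied are $l_1,\dots,l_{t-1}$.

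The SIT of Sani et al. has this form, with the factual patient as the shadow. Suppose $L_t=\ell_t(H_t,A_t,\epsilon_t)$ in a given stratum. At stage $t$, consult once, deliver $f_t(\tilde a_t)$, and observe the real $L_t$. Draw $\epsilon_t$ from its conditional law given the real history, and compute the shadow's covariate by evaluating $\ell_t$ at the shadow's chart. Since $\epsilon_t$ is independent of both pasts, this reproduces the joint law of the factual and shifted trajectories.

The kernel generating the shadow's covariates is a cross-world quantity, which is why SITs can fail to be identified. Each specification of it gives a rule. Copying the real covariates gives the *blinded shift*, in which the chart records the prescribed dose and the patient receives the shifted dose. This equals the SIT whenever treatments depend only on earlier treatments and on covariates unaffected by treatment, as in Fig. 1(c) of Sani et al.

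### Two Forms of Double Robustness

Fix $S\subseteq V$, and suppose the analyst is given the true factors of all variables outside $S$, as functions of $c$. We call $T$ **$S$-robust** if, for every $\eta>0$, some estimator based on these factors and $n$ independent observations satisfies
$$\sup\mathbb E|\hat\beta_n-\beta|\to0.$$
The supremum is over populations with every $p^c\in\mathcal P_\eta$. Thus the models for $S$ may be arbitrarily wrong.

Every rule is $\{L_1,\dots,L_K\}$-robust, by inverse weighting:
$$\theta(p)=\mathbb E_p[X],\qquad X=Y\,T(G)(H_K,A_K)/G(H_K,A_K).\tag{3}$$
For $K=1$, the other half of double robustness is $\{A_1\}$-robustness. This has two natural extensions.

- $T$ is **globally doubly robust** if it is $\{A_1,\dots,A_K\}$-robust. Here the whole treatment process plays the role of the propensity score.
- $T$ is **stagewise doubly robust** if it is $S_t$-robust for every $t$, where $S_t=\{L_1,\dots,L_{t-1},A_t\}$. Here a correct model for the future compensates for a wrong $g_t$. Earlier covariates, like $C$, need no model.

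## 3 ROBUSTNESS AND HIDDEN VARIABLES

When a mechanism varies arbitrarily with $C$, a finite sample cannot distinguish this variation from that caused by a hidden variable. The following bound makes this precise.

**Lemma 1** *Let $p',p''\in\mathcal P$, $\lambda\in(0,1)$, and $\bar p=\lambda p'+(1-\lambda)p''$. Consider populations with $C$ uniform and every $p^c\in\{p',p'',\bar p\}$. For every $n$, every estimator has worst-case mean absolute error at least*
$$\tfrac12\,\big|\lambda\theta(p')+(1-\lambda)\theta(p'')-\theta(\bar p)\big|.$$

An *$S$-slice* is a set of laws in $\mathcal P$ with prescribed factors outside $S$. Slices are convex, since prescribing $p_j$ imposes the linear constraints $p(v_{\le j})=p_j(v_j\mid v_{<j})\,p(v_{<j})$.

Now suppose that a hidden variable $U$, with finitely many values, points into the variables in $S$. Its strata have laws $p^u$ in a common $S$-slice. Applying the rule to the mechanisms that actually operate gives the response $\sum_u\Pr(u)\theta(p^u)$, while we observe only $\sum_u\Pr(u)p^u$. We call $T$ **$S$-identified** if the latter always determines the former.

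For differentiable $T$, let $\delta_v$ be the point mass at $v$ and define
$$\varphi(v;p)=\theta(p)+D\theta(p)[\delta_v-p].$$
Then $\varphi(V;p^C)-\beta$ is the non-parametric influence function of $\beta$.

**Lemma 2** *A rule is $S$-identified if and only if $\theta$ is affine on every $S$-slice. Every $S$-robust rule is $S$-identified. A continuously differentiable $S$-identified rule is $S$-robust, and $\mathbb E_p[\varphi(V;p^*)]=\theta(p)$ whenever $p$ and $p^*$ lie in the same $S$-slice.*

All proofs are in the Supplement.

## 4 CHARACTERIZATION OF SHIFT INTERVENTIONS

We first consider global double robustness.

**Theorem 1** *For any rule $T$, the following are equivalent.*

- *(a) $T$ is globally doubly robust.*
- *(b) The response to $T$ is identified when the treatments share a hidden parent.*
- *(c) $T$ is a generalized SIT.*

For example, with one treatment the doubly robust rules are exactly the randomized shifts $T(g)(a)=\sum_{\tilde a}\kappa(a\mid\tilde a)g(\tilde a)$. In particular, no choice of estimator makes a nontrivial incremental intervention doubly robust.

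As an example of (b), take the graph with edges $A\to B$, $A\leftrightarrow B$, $A\to Y$ and $B\to Y$. The mean response to the SIT is $\sum_{a,b}p(a,b)\,\mathbb E[Y\mid f_A(a),f_B(b)]$. It is identified although $A$ has a child in its own district. Hence the second condition in Theorem 4 of Sani et al. is not necessary as stated.

The stagewise property selects the other type of shift.

**Theorem 2** *For any rule $T$, the following are equivalent.*

- *(a) $T$ is stagewise doubly robust.*
- *(b) For every $t$, the response to $T$ is identified when $L_1,\dots,L_{t-1},A_t$ share a hidden parent.*
- *(c) $T$ is a generalized SIP.*

A sequentially doubly robust estimating function is unbiased if, at each stage, either the treatment model or an outcome regression is correct. When the regression at stage $t$ is determined by the factors after $A_t$, this property implies (a). Thus, apart from randomization, the class of Díaz et al. (2026) cannot be enlarged.

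Call a generalized SIP a *takeover regime* if its kernels can be chosen so that $\kappa_t$ ignores $\tilde a_{s+1},\dots,\tilde a_t$ whenever $s<t$ and $a_s\ne\tilde a_s$. An example is "follow usual care until a dose above a cap is ordered, then switch to a fixed protocol."

**Theorem 3** *For any rule $T$, the following are equivalent.*

- *(a) $T$ is both globally and stagewise doubly robust.*
- *(b) $T$ is a takeover regime.*
- *(c) $T$ is $\{L_1,\dots,L_{t-1},A_t,\dots,A_K\}$-robust for every $t=1,\dots,K+1$.*

Property (c) is the $(K+1)$-fold robustness known for fixed regimes (Molina et al., 2017), stated for likelihood factors.

We now return to fixed shift functions $f$. If every $g_t$ ignores the history, the meaning of a shift is unambiguous: deliver $f_t(\tilde A_t)$ for independent draws $\tilde A_t\sim g_t$. Say that a rule *extends $f$* if it agrees with this regime for all such $g$.

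**Corollary 1** *Suppose no $f_t$ is constant.*

- *(a) The SIP is the only stagewise doubly robust extension of $f$.*
- *(b) The globally doubly robust extensions are exactly the generalized SITs that deliver $f_t(\tilde A_t)$ at each stage, where $\tilde A_t$ is the shadow's $t$-th treatment.*
- *(c) An extension with both properties exists if and only if $f_1,\dots,f_{K-1}$ are all the identity.*

The freedom left in (b) lies in how the shadow's covariates are generated. This is also the part of a SIT that the observed data do not determine.

### A Note On The Definitions

Estimators for SIPs are often called doubly robust with respect to iterated outcome regressions. Those regressions average over later treatment mechanisms, so a correct regression already contains information about $g$. The same is true of the regression used for representative interventions in (Wen et al., 2023). Our definitions separate treatment factors from the rest of the likelihood, and do not conflict with these results.

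Linearity alone need not yield a procedure of the kind found above. Suppose we require only $\{A_t\}$-robustness for each $t$, which makes $T$ affine in each $g_t$ separately. One might expect a procedure that consults each stage at most once. A process without causal order from (Baumeler and Wolf, 2016) gives a counterexample.

Take four binary treatments, and distinct nodes $k_i^0,k_i^1$ at stage $i+1$ for $i=1,2,3$. For $b\in\{0,1\}^3$, put $x_i(b)=(1-b_{i+1})b_{i+2}$, with indices of $b$ taken modulo 3. Deliver $(0,b_1,b_2,b_3)$ with probability $\prod_ig_{i+1}(b_i\mid k_i^{x_i(b)})$. These probabilities sum to one. Indeed, the two vectors with $x_i=1$ differ only in $b_i$ and have the other $x_j$ equal to zero, so $k_i^1$ may be replaced by $k_i^0$ in the sum. However, whichever node a procedure consults first, some deterministic mechanisms require it to deliver the decision made at a different node of that stage.

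## 5 SEMI-PARAMETRIC INFERENCE

For a generalized SIT, (1) can be written as $\theta=\sum_\sigma b(\sigma)G(\sigma)$, with coefficients $b$ that depend only on $q$. Let $X$ be as in (3), and put $X'=b(\varnothing)+\sum_tb(H_t,A_t)/Q(H_t)$. Then
$$\begin{aligned}\varphi=\theta&+\sum_t\big\{\mathbb E[X\mid H_t,A_t,L_t]-\mathbb E[X\mid H_t,A_t]\big\}\\&+\sum_t\big\{\mathbb E[X'\mid H_t,A_t]-\mathbb E[X'\mid H_t]\big\}.\end{aligned}\tag{4}$$
Evaluate (4) under fixed working models. By Lemma 2, its sample mean is unbiased if either all the $g_t$ or all the $q_t$ are correct. For a single shift, it is the estimator of Sani et al.

We next quantify the cost of lacking robustness, in the structure-agnostic framework of Balakrishnan et al. (2023); see also Jin and Syrgkanis (2025). The analyst has a pilot estimate $\hat p^c\in\mathcal P_\eta$. She knows only that $p^c\in\mathcal P_\eta$ and that
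$$\mathbb E\big[\,|p_j^C-\hat p_j^C|^2\big]\le\varepsilon_j^2\quad\text{for each }j,$$
where $|\cdot|$ is the maximum norm. Let $R_n(\varepsilon)$ be the minimax mean absolute error, maximized over pilots.

The directions that perturb only the $j$-th factor form the space
$$\Lambda_j(p)=\{p\,s:\ s=s(v_{\le j}),\ \mathbb E_p[s\mid V_{<j}]=0\}.$$
The *interaction graph* of $T$ joins $V_j$ and $V_k$, written $j\sim k$, if $D^2\theta(p)$ is nonzero on $\Lambda_j(p)\times\Lambda_k(p)$ for some $p$. Loops are allowed.

**Theorem 4** *Let $T$ be twice continuously differentiable. Then $T$ is $S$-robust if and only if $S$ contains no edge or loop of its interaction graph. Moreover, for every sufficiently small $\eta$,*
$$R_n(\varepsilon)\asymp n^{-1/2}+\sum_{j\sim k}\varepsilon_j\varepsilon_k,$$
*with constants independent of $n$ and of $\varepsilon\in[0,1]^{2K}$. The sample mean of $\varphi(V;\hat p^C)$ attains this rate.*

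For example, let the treatment models have error $\varepsilon_g$ and the other models error $\varepsilon_q$. Every generalized SIT can be estimated with error $O(n^{-1/2}+\varepsilon_g\varepsilon_q)$. Every other twice continuously differentiable rule has minimax error at least of order $\varepsilon_g^2$, even if $\varepsilon_q=0$.

## 6 A WORKED EXAMPLE

Consider two doses $A,B\in\{0,1,2\}$, each shifted by $f(a)=\min(a+1,2)$. The intermediate covariate is a fair coin on which nothing depends. The outcome probability is known to be $\mu(B)$, with $\mu(2)=0.9$ and $\mu(0)=\mu(1)=0.1$.

Let $r(a)=p(B\ge1\mid A=a)$, with this mass split evenly between the two positive doses. Both responses are identified:
$$\theta_{\rm SIT}=0.1+0.8\sum_ag_1(a)r(a),\qquad\theta_{\rm SIP}=0.1+0.8\sum_ag_1(a)r(f(a)).$$

| Practice | $g_1$ | $r$ | $\theta_{\rm SIT}$ | $\theta_{\rm SIP}$ |
|---|---|---|---|---|
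| Cautious | (0.8, 0.1, 0.1) | (0.1, 0.1, 0.1) | 0.18 | 0.18 |
| Aggressive | (0.2, 0.4, 0.4) | (0.9, 0.9, 0.9) | 0.82 | 0.82 |
| Equal mixture | (0.5, 0.25, 0.25) | (0.26, 0.74, 0.74) | 0.50 | 0.692 |

Suppose each stratum of $C$ follows one of these three practices. The sample mean of $\mu(f(B))$ estimates the response to the SIT at rate $n^{-1/2}$. By Lemma 1, every estimator of the response to the SIP has worst-case error at least $(0.692-0.5)/2=0.096$, at every sample size.

## 7 CONCLUSIONS

We showed that the two types of shift intervention correspond to two forms of double robustness, and to two patterns of hidden confounding. Generalized SITs are the only rules that tolerate arbitrary errors in the whole treatment process. Generalized SIPs are the only rules that tolerate errors in any one treatment model together with the covariate history. Only takeover regimes do both.

Our results concern rules that act within baseline strata and depend only on treatment mechanisms. They assume positivity, and finite state spaces after baseline. We have not proved the corresponding characterizations for continuous doses.

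## 8 Supplement

Part A describes the affine rules. Part B proves the results stated in the main text.

### 8.1 A. Affine Rules

The following is Theorem 4.1 of Zhang et al. (2024) in our notation. They call these procedures *untimed communication deviations*. We include a proof for completeness.

**Lemma 3** *A rule is affine in $G$ if and only if it is a generalized SIT.*

*Proof:* Consider a run that delivers the real sequence $\tau$ and has chart $\sigma$ at the last delivery. Its probability is $G(\sigma)$ times factors free of $g$. Summing over runs gives
$$T(G)(\tau)=\sum_\sigma m_\tau(\sigma)G(\sigma),\qquad m_\tau\ge0,\tag{5}$$
which is affine.

Conversely, an affine rule extends to an affine map from $\Gamma$ to $\Gamma$. Since $G(\varnothing)=1$, each coordinate has the form $\langle m_\tau,G\rangle$. We take $m_\varnothing$ to be the indicator of $\varnothing$.

For each node $k$, define $e_k$ by $\langle e_k,G\rangle=\sum_aG(k,a)-G(k^-)$. Working backward through the nodes, subtract $\min_am_\tau(k,a)\,e_k$ from $m_\tau$. This preserves the function on $\Gamma$ and makes $\min_am_\tau(k,a)=0$ at every node. Evaluating at a deterministic regime that always picks a minimizer shows $m_\tau(\varnothing)\ge0$. Hence $m_\tau\ge0$.

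Fix a real node $h$. The vector $\sum_am_{(h,a)}-m_{h^-}$ is orthogonal to $\Gamma$. Since $\Gamma$ contains a strictly positive vector, its span is the orthogonal complement of the $e_k$. The vector therefore equals $\sum_kx_h(k)e_k$ for some coefficients $x_h$. In coordinates,
$$I_h(\sigma):=m_{h^-}(\sigma)+x_h(k_\sigma)=\sum_am_{(h,a)}(\sigma)+\sum_{k:\,k^-=\sigma}x_h(k),$$
where $k_\sigma$ is the last node of $\sigma$ and $x_h(k_\varnothing)=0$. At each node $k$, some $\sigma=(k,a)$ has $m_{h^-}(\sigma)=0$. Backward induction then gives $x_h\ge0$.

At real node $h$ with chart $\sigma$, deliver $a$ with probability $m_{(h,a)}(\sigma)/I_h(\sigma)$, and consult at $k$ with probability $x_h(k)/I_h(\sigma)$. The choice is arbitrary if $I_h(\sigma)=0$.

Use induction on $h$, and within it on $\sigma$. The state $(h,\sigma)$ is entered from the previous real stage with probability $m_{h^-}(\sigma)G(\sigma)$, and from a consultation with probability $x_h(k_\sigma)G(\sigma)$. It is thus visited with probability $I_h(\sigma)G(\sigma)$, and $a$ is delivered there with probability $m_{(h,a)}(\sigma)G(\sigma)$. Summing over $\sigma$ gives $T(G)(h,a)$. □

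### 8.2 B. Proofs

**Proof of Lemma 1.** We may assume that the estimator takes values in $[0,1]$. Let $R$ be its worst-case error, and let $P_0$ be the population with $p^c\equiv\bar p$.

Divide $[0,1]$ into $N$ equal intervals. Independently assign $p'$ to each with probability $\lambda$, and $p''$ otherwise. The resulting random $\beta$ has mean $b=\lambda\theta(p')+(1-\lambda)\theta(p'')$ and standard deviation at most $N^{-1/2}$.

With probability at least $1-n^2/N$, the sampled values of $C$ lie in distinct intervals. Given such values, the sampled vectors $V$ are independent with law $\bar p$, after averaging over the assignment. The averaged sample law is therefore within total variation $n^2/N$ of $P_0^n$. Hence
$$|b-\theta(\bar p)|\le\mathbb E_0|\hat\beta-\theta(\bar p)|+\mathbb E_0|\hat\beta-b|\le2R+N^{-1/2}+n^2/N.$$
Let $N\to\infty$. □

**Proof of Lemma 2.** A mixture of laws in a slice lies in that slice, so it also arises from a model with constant $U$. Identification is thus equivalent to $\sum_u\Pr(u)\theta(p^u)=\theta(\sum_u\Pr(u)p^u)$ for all such mixtures. This is affinity.

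If $p'$ and $p''$ share a slice, all populations in Lemma 1 supply the analyst with the same factors, and satisfy positivity for a common $\eta$. Robustness forces the bound in Lemma 1 to vanish, which again gives affinity.

If $\theta$ is differentiable and affine on a slice containing $p$ and $p^*$, then
$$\mathbb E_p[\varphi(V;p^*)]=\theta(p^*)+D\theta(p^*)[p-p^*]=\theta(p).$$
Let $p^{*c}$ have the supplied factors outside $S$ and uniform factors in $S$. The sample mean of $\varphi(V;p^{*C})$ is unbiased. Its summands are uniformly bounded, by continuity of $D\theta$ on the compact set $\mathcal P_\eta$. Its error is therefore $O(n^{-1/2})$ uniformly. □

**A reduction.** For each terminal sequence $\tau=(h_K,a_K)$, put $\theta_\tau=T(G)(\tau)Q(h_K)$. If $Y\notin S$, then $\theta$ is affine on all $S$-slices if and only if every $\theta_\tau$ is.

Indeed, $\theta=\sum_\tau\theta_\tau\,q_K(1\mid\tau)$, and each $\theta_\tau$ depends only on the law of $(H_K,A_K)$. Given two laws in a slice, their common $q_K$ can be varied over an open cube without changing these marginals. The affinity identity for $\theta$ must then hold coefficient by coefficient.

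**Proof of Theorem 1.** When all $q_t$ are fixed, $p$ and $G$ are related by a linear bijection. By the reduction, $\theta$ is affine on all such slices exactly when the terminal coordinates of $T$ are affine in $G$. The other coordinates are sums of terminal ones. Lemmas 2 and 3 now give (a) ⇒ (b) ⇔ (c). Affine rules are smooth, so Lemma 2 also gives (c) ⇒ (a). □

**Proof of Theorem 2.** On an $S_t$-slice, $p(v)$ is a fixed positive multiple of
$$Z(h_t,a_t)=Q(h_t)\,g_t(a_t\mid h_t).$$
Affinity in $p$ is therefore the same as affinity in $Z$. Under (2), each $\theta_\tau$ is a linear combination of the $Z(h_t,\tilde a_t)$, with coefficients fixed on the slice. Since (2) is smooth, Lemma 2 gives (c) ⇒ (a) ⇒ (b).

Assume (b). Fix a terminal sequence $\tau$ with nodes $h_1,\dots,h_K$, and write $F(g)=T(G)(\tau)$. Fix $t$ and all factors outside $S_t$. By the reduction, there are constants such that
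$$F(g)\,Q(h_t)=\alpha_0+\sum_{k,a}\alpha(k,a)\,Q(k)\,g_t(a\mid k)\tag{6}$$
for all positive $q_1,\dots,q_{t-1},g_t$. Here $k$ ranges over the nodes of stage $t$.

Change $g_t$ at a single node $k\ne h_t$. The resulting changes satisfy
$$\Delta F=\frac{Q(k)}{Q(h_t)}\sum_a\alpha(k,a)\,\Delta g_t(a\mid k).$$
Neither $\Delta F$ nor the sum depends on $q_1,\dots,q_{t-1}$. The ratio does: it changes with $q_{t-1}(\cdot\mid k^-)$, whether or not $k^-=h_t^-$, since $L_{t-1}$ has at least two values. Hence $\Delta F=0$.

Thus $F$ depends on $g_t$ only through $g_t(\cdot\mid h_t)$, and by (6) it is affine in that vector. This holds for every $t$. Consequently, for $t=K$,
$$T(G)(h_t,a_t)=\sum_{\tilde a_{\le t}}w_{(h_t,a_t)}(\tilde a_{\le t})\prod_{s\le t}g_s(\tilde a_s\mid h_s).\tag{7}$$
The coefficients are unique and nonnegative, since they are the limits of the left side as the $g_s(\cdot\mid h_s)$ approach point masses.

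We extend (7) to earlier stages by an argument like the normalization of sequential networks in (Chiribella et al., 2009). Suppose (7) holds at a stage $t\ge2$, and let $\sigma$ be a sequence of stage $t-1$. For every covariate value $l$,
$$T(G)(\sigma)=\sum_aT(G)((\sigma,l),a).$$
The right side depends on $g_t$ only at the node $(\sigma,l)$. Using two different values of $l$ shows that the left side does not depend on $g_t$ at all. So (7) holds at stage $t-1$, and uniqueness of the coefficients gives
$$\sum_aw_{(h_t,a)}(\tilde a_{\le t})=w_{h_t^-}(\tilde a_{<t}).$$
This also holds for $t=1$, with $w_\varnothing=1$. Define
$$\kappa_t(a\mid\tilde a_{\le t},h_t)=w_{(h_t,a)}(\tilde a_{\le t})\big/w_{h_t^-}(\tilde a_{<t}),\tag{8}$$
taking $\kappa_t$ uniform when the denominator vanishes. These are probability kernels, and their product telescopes to $w_\tau$. This proves (2). □

**Proof of Theorem 3.** Robustness is inherited by subsets of $S$, so (c) implies (a).

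Assume (a). By Theorem 1, $T$ extends continuously to $\Gamma$. By Theorem 2 and continuity, (7) holds for all mechanisms, including degenerate ones.

Fix $\sigma=(h_t,a_t)$ and $\tilde a_{\le t}$ with $\tilde a_s\ne a_s$ for some $s<t$. Let $g_i(\cdot\mid h_i)$ be the point mass at $\tilde a_i$ for each $i\le t$. Then $T(G)(\sigma)=w_\sigma(\tilde a_{\le t})$. Since $G(h_s,a_s)=0$, changing $g$ at $h_{s+1},\dots,h_t$ leaves the whole vector $G$ unchanged. Therefore
$$\tilde a_s\ne a_s\ \Longrightarrow\ w_\sigma(\tilde a_{\le t})\text{ does not depend on }\tilde a_{s+1},\dots,\tilde a_t.\tag{9}$$
The kernels (8) inherit this property, which proves (b).

Assume (b). In (2), group the terms by the first stage at which $\tilde a_s\ne a_s$, and sum out the later natural values. This expresses $T(G)(\tau)$ as a fixed linear combination of terms $G(h_s,a)$, where $h_s$ is a node of $\tau$.

Consider a slice in (c) with $t\le K$. If $s\ge t$, then $G(h_s,a)Q(h_K)$ is a fixed multiple of the marginal probability $p(h_s,a)$. If $s<t$, it is a fixed multiple of $p(h_t)$. Hence $\theta$ is affine on the slice, and Lemma 2 applies. The case $t=K+1$ is (3). □

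**Proof of Corollary 1.** (a) The SIP extends $f$, and is stagewise doubly robust by Theorem 2. For uniqueness, note that mechanisms ignoring the history already realize every positive choice of the vectors $g_t(\cdot\mid h_t)$ in (7). Extending $f$ therefore forces
$$w_\tau(\tilde a)=\prod_t\mathbb I\{f_t(\tilde a_t)=a_t\}.$$

(b) The procedures described extend $f$, and are globally doubly robust by Theorem 1. Conversely, take a generalized SIT that extends $f$, with coefficients as in (5). By continuity, it delivers $f(\tilde a)$ under the mechanism that always prescribes the fixed treatments $\tilde a$.

Suppose $m_{(h_t,a_t)}(\sigma)>0$. Every $\tilde a$ that continues the treatments in $\sigma$ gives $G(\sigma)=1$, and so must satisfy $f_t(\tilde a_t)=a_t$. Since $f_t$ is not constant, $\sigma$ already contains a $t$-th treatment, and $a_t$ is its image under $f_t$.

(c) By (a), such an extension must be the SIP. Suppose $f_s(\tilde a_s)\ne\tilde a_s$ for some $s<K$, and take $\tau$ with treatments $f(\tilde a)$. Then $w_\tau(\tilde a)$ depends on $\tilde a_K$, contradicting (9). If instead $f_1,\dots,f_{K-1}$ are the identity, the SIP is a takeover regime. □

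**Derivation of (4).** Let $\Pi_j=\mathbb E_p[\,\cdot\mid V_{\le j}]-\mathbb E_p[\,\cdot\mid V_{<j}]$. These are orthogonal projections, and a mean-zero function $s$ equals $\sum_j\Pi_js$.

With $g$ fixed, $\theta$ is the mean of the fixed function $X$. With $q$ fixed, it is the mean of the fixed function $X'$. Put $X_j=X$ when $V_j$ is one of the $L_t$, and $X_j=X'$ when it is a treatment. Then
$$D\theta(p)[ps]=\sum_j\mathbb E_p[X_j\,\Pi_js]=\mathbb E_p\Big[s\sum_j\Pi_jX_j\Big].$$
Taking $s=\delta_v/p-1$ gives (4). □

**Proof of Theorem 4.** An $S$-slice is convex, and its tangent space at $p$ is $\bigoplus_{V_j\in S}\Lambda_j(p)$. Thus $\theta$ is affine on all $S$-slices exactly when its Hessian vanishes on all these spaces. The first claim follows from Lemma 2.

*Upper bound.* The summands are uniformly bounded, so the sampling error is $O(n^{-1/2})$. In a fixed stratum, put $d=p-\hat p$ and $p^{(z)}=\hat p+zd$. Taylor's formula gives
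$$\theta(p)-\mathbb E_p[\varphi(V;\hat p)]=\int_0^1(1-z)\,D^2\theta(p^{(z)})[d,d]\,dz.$$
The $j$-th factor of $p^{(z)}$ is $\hat p_j+\omega_j(p_j-\hat p_j)$, where
$$\omega_j=\frac{z\,p(v_{<j})}{p^{(z)}(v_{<j})}\in[0,1],\qquad\partial_z\omega_j=\frac{p(v_{<j})\,\hat p(v_{<j})}{p^{(z)}(v_{<j})^2}.$$
Hence $p^{(z)}\in\mathcal P_\eta$, and $d=\sum_jd_j$ with
$$d_j=p^{(z)}\,\partial_z\log p^{(z)}_j\in\Lambda_j(p^{(z)}),\qquad|d_j|=O(|p_j-\hat p_j|).$$
The Hessian is bounded on $\mathcal P_\eta$, and only pairs with $j\sim k$ contribute. Averaging over $C$ and applying Cauchy–Schwarz bounds the bias by a constant times $\sum_{j\sim k}\varepsilon_j\varepsilon_k$.

*Lower bound.* There are finitely many terms, so it suffices to bound $R_n$ below by a constant multiple of each.

For an edge $j\sim k$ with $j<k$, choose $p$, $u=ps\in\Lambda_j(p)$ and $u'=ps'\in\Lambda_k(p)$ with $D^2\theta(p)[u,u']\ne0$. Take $\eta$ small enough that $p\in\mathcal P_{2\eta}$, and use $p$ as a constant pilot. The marginal of $p+xu+yu'$ on $v_{\le i}$ is
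$$p(v_{\le i})\big(1+xs\,\mathbb I\{i\ge j\}+ys'\,\mathbb I\{i\ge k\}\big).$$
Only factors $j$ and $k$ change, by $O(|x|)$ and $O(|y|)$ respectively. For a small fixed $\rho>0$, all these laws with $|x|\le\rho\varepsilon_j$ and $|y|\le\rho\varepsilon_k$ therefore satisfy the positivity and error constraints.

Let $d_\pm=\rho(\varepsilon_ju\pm\varepsilon_ku')$ and $J_\pm=\theta(p+d_\pm)+\theta(p-d_\pm)-2\theta(p)$. Lemma 1 gives $R_n\ge|J_\pm|/4$ for both signs. Moreover,
$$J_+-J_-=\int_{-\rho\varepsilon_j}^{\rho\varepsilon_j}\int_{-\rho\varepsilon_k}^{\rho\varepsilon_k}D^2\theta(p+xu+yu')[u,u']\,dy\,dx.$$
For small $\rho$, the integrand has constant sign and is bounded away from zero. Thus $R_n\gtrsim\varepsilon_j\varepsilon_k$.

For a loop at $V_j$, polarization gives $p$ and $u\in\Lambda_j(p)$ with $D^2\theta(p)[u,u]\ne0$. Applying Lemma 1 to $p\pm\rho\varepsilon_ju$ gives $R_n\gtrsim\varepsilon_j^2$.

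Finally, take a correct pilot with $q_K(1\mid\cdot)=1/3$ for $c\le1/2$ and $q_K(1\mid\cdot)=2/3$ for $c>1/2$. Then $\beta=\{1+\Pr(C>1/2)\}/3$ for every rule. Restricting $C$ to two points, one in each half, leaves the problem of estimating a Bernoulli mean. Hence $R_n\gtrsim n^{-1/2}$. □
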